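\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\lcp}{\operatorname{lcp}}

\begin{document}

\title{Broadcast Scheduling of Integer Keys\\ with Short Headers and Constant Extra Energy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A broadcaster repeats a cycle of $n=2^k$ frames with distinct $w$-bit integer keys. A receiver that knows the slot number starts at an arbitrary slot and must be awake whenever a key from its interval $[a,b]$ is transmitted. Its other wake-ups are its \emph{extra energy}. For the bit-reversal protocol RBO the extra energy is at most $2k+3$, and its growth with $k$ is unavoidable. We show that, for every fixed $\varepsilon>0$, a different order of the frames and a header of $\varepsilon w$ bits per frame reduce the extra energy on a reliable channel to a constant that depends only on $\varepsilon$. The protocol is deterministic, the bound holds in the worst case, and the cycle still has $n$ frames.

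If receptions succeed independently with probability $p\ge p_0$, then headers of $O(w^{1+\varepsilon}+(w\log w)/p_0)$ bits give expected extra energy $O(1/p)$, which is optimal. For $w\ge 2k+1$, every protocol with $B$-bit frames needs expected extra energy $\Omega\bigl(\frac1p\bigl(1+\frac{\log\min\{1/p,n\}}{\log B}\bigr)\bigr)$, and every such protocol that keeps the bit-reversal order needs $\Omega\bigl(\frac{\log n}{p\log B}\bigr)$.
\end{abstract}

\section{Introduction}

A battery powered receiver of a periodic broadcast pays for every slot in which its radio is on. Suppose that it wants the frames whose keys lie in some interval, and that it does not know where in the cycle they are. It has to spend some wake-ups on other frames in order to find them.

Kik's protocol RBO \cite{Kik11,Kik12} solves this problem under a demanding condition. The receiver may start at any moment, and from then on it never sleeps through a requested frame. Every key is sent once per cycle and there are no separate index frames. Thus the receiver gets its data as early as if its radio were always on. RBO permutes $n=2^k$ sorted frames by bit reversal. Its extra energy was bounded by $4k+2$ in \cite{Kik12} and by $2k+3$ in \cite{KGK12}. When each reception succeeds with probability $p$, the bound of \cite{Kik12} on the expected extra energy is $(8k+4)/p+2(1-p)/p^2$.

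These bounds are logarithmic because the receiver performs a binary search. We ask whether the cost has to grow with $n$ at all. In random access memory it does not: for integer keys, an interval can be reported with constant overhead \cite{ABR01}. Broadcasting such a data structure is not enough, however. A requested frame may pass before the receiver has had a chance to read the part of the structure that points to it.

We prove the following, for distinct $w$-bit integer keys.
\begin{itemize}
\item On a reliable channel, headers of $\varepsilon w$ bits suffice for constant extra energy under the same condition as in RBO (Theorem~\ref{thm:main}). The constant depends on $\varepsilon$ only. It does not depend on $n$, $w$, the keys, the starting slot or the number of requested frames.
\item On a channel with independent losses and $p\ge p_0$, headers of $O(w^{1+\varepsilon}+(w\log w)/p_0)$ bits suffice for expected extra energy $O(1/p)$ over the whole infinite execution (Theorem~\ref{thm:lossy}). Up to a constant, this is the cost of receiving one frame.
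\item For $w\ge 2k+1$ we prove a lower bound that holds for arbitrary orders and arbitrary header contents (Theorem~\ref{thm:lower}). It shows that extra energy $O(1/p)$ requires frames of $\min\{1/p,n\}^{\Omega(1)}$ bits.
\item Neither of the two usual orders can give Theorem~\ref{thm:main}. For $w=3k$ and frames of $O(w)$ bits, a deterministic protocol needs extra energy $\Omega(\log n/\log\log n)$ in bit-reversal order and $\Omega(\log\log n)$ in sorted order (Corollary~\ref{cor:orders}).
\end{itemize}
RBO works for keys from any linearly ordered set and stores no index information. Our upper bounds need both the binary representation of the keys and the headers.

Our order is a depth-first traversal of a binary tree in which every subtree is entered from its outer end. On a perfect tree this is the Gray code. It has two useful properties. First, once the ends of the interval are known to lie in different subtrees, almost all of the remaining search can be done inside requested frames, where listening is free. Second, while both ends lie in one subtree, two search steps give the receiver a stretch of time that contains no requested frame and is as long as the subtree still to be searched. A small index for that subtree fits in this stretch.

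\subsection{Example Applications}

Many of the uses proposed for RBO already have integer keys.
\begin{itemize}
\item Record identifiers, time stamps and fixed-point measurements are integers, and a receiver may subscribe to any range of them.
\item With hierarchical addresses, the messages for a group of devices share a prefix and so form an interval.
\item With Morton codes, a square of the quadtree is an interval. A union of a constant number of squares is handled by running one copy of the receiver for each.
\end{itemize}

\subsection{Related Work}

The problem and the measure of extra energy are taken from \cite{Kik12}. The best bound for RBO that we know is that of Kik, G\k{e}bala and Kuty{\l}owski \cite{KGK12}.

Indexing of broadcast data goes back to Imielinski, Viswanathan and Badrinath. Their hashing scheme \cite{IVB94} locates single keys, and their tree index \cite{IVB97} costs a number of wake-ups proportional to the height of the tree. The exponential index of Xu, Lee, Tang, Gao and Li \cite{XLTGL06} uses sorted order and stores keys found at exponentially growing distances, so that a logarithmic search can begin anywhere. The index of \cite{TBK07} is based on interpolation search, whose cost depends on the distribution of the keys. We know of no earlier protocol with short headers and constant worst-case extra energy for intervals.

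We borrow several ideas from data structures. Splitting an interval at the longest common prefix of its ends is used by Miltersen, Nisan, Safra and Wigderson \cite{MNSW98} and by Alstrup, Brodal and Rauhe \cite{ABR01}. The blind search of a trie in Lemma~\ref{lem:group} is standard; see \cite{FG99}. Lemma~\ref{lem:locator} adapts the constant-time weak prefix search of Belazzougui, Boldi, Pagh and Vigna \cite{BBPV10}, and the choice of stored prefixes there is theirs. Gray codes have been used to cluster records for range queries on disks \cite{Fal88}. The proof of Theorem~\ref{thm:lower} is a version of the chronogram method of Fredman and Saks \cite{FS89}, in which the losses act like the random sampling of cells in \cite{PTW10}.

\section{Notation and preliminaries}

Logarithms are binary. A key is a string of $w$ bits, identified with an integer from $[0,2^w-1]$. A \emph{word} has $w$ bits. By $|u|$ we denote the length of a string $u$, and by $\lcp(x,y)$ the length of the longest common prefix of $x$ and $y$. There are $n=2^k$ distinct keys, where $1\le k\le w$.

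\subsection{The model}

The broadcaster knows the keys. It arranges them in a cycle of $n$ slots and attaches a \emph{header} to each. A key with its header is a \emph{frame}. The cycle is repeated forever. Frames may also carry payloads, which play no part in the receiver's decisions and are not counted in the frame length.

The receiver knows $n$, $w$, its interval $[a,b]$ and, as in \cite{Kik12}, the slot number modulo $n$. It starts at an arbitrary slot $s$. A key from $[a,b]$ and the slots carrying it are \emph{requested}. In a correct protocol the receiver wakes up in every requested slot $t\ge s$, for every set of keys. These wake-ups are \emph{hits} and all others are \emph{misses}. The \emph{extra energy} is the number of misses in the infinite execution. Until Section~\ref{sec:lossy}, every wake-up delivers the frame.

A set $V$ of keys is \emph{full} if all its keys are requested. We say that $a$ \emph{cuts} $V$ if $\min V<a\le\max V$, and that $b$ \emph{cuts} $V$ if $\min V\le b<\max V$. The following facts are immediate.
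\begin{itemize}
\item If neither end cuts $V$, then $V$ is full or has no requested key.
\item If only $a$ cuts $V$, then all keys of $V$ are at most $b$. If only $b$ cuts $V$, then all are at least $a$.
\item If $V$ consists of consecutive keys and both ends cut it, then $V$ contains every requested key.
\end{itemize}

\subsection{Tables}\label{sec:tables}

A \emph{table} is an array of words with a deterministic query algorithm, which adaptively reads (\emph{probes}) some of the words. We use three known results.
\begin{description}
\item[Dictionary \cite{FKS84}.] A set of $N$ strings of $O(w)$ bits, each with a value of $O(w)$ bits, can be stored in $O(N)$ words, so that membership and the value are found with $O(1)$ probes.
\item[Rank table \cite{FW93}.] A set of $N$ keys can be stored in $O(N)$ words, so that the number of its elements smaller than a given integer is found with $O(1+\log N/\log w)$ probes. We use this only for $N=w^{O(1)}$, where the bound is $O(1)$.
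\item[Minimal perfect hashing \cite{HT01}.] For a set of $N$ strings of $O(w)$ bits, some bijection onto $\{1,\dots,N\}$ can be stored in $O(N+w)$ bits and evaluated with $O(1)$ probes. Its value on other strings is arbitrary.
\end{description}

Tables are broadcast in header \emph{fields} of $\eta$ bits, where $\eta$ is fixed in Section~\ref{sec:analysis}. A word takes $\rho=\lceil w/\eta\rceil$ fields. Suppose that a table has at most $S$ words and that the receiver's queries make at most $q$ probes in total. We pad the table to $S$ words and send $q$ copies, one after another, in fields whose positions do not depend on the keys. The $i$th probe is served by the $i$th copy. This takes
\begin{equation}\label{eq:table}
qS\rho\ \text{ fields, and at most }\ q\rho\ \text{ wake-ups.}
\end{equation}

\subsection{The outer-first order}

Consider a binary tree in which every inner node has two children. Its leaves hold sets of keys, increasing from left to right, and each leaf is sent in consecutive slots. We identify a node with the set of keys below it.

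The \emph{outer-first order} is defined recursively. The root, and every node that is a left child, sends its left subtree and then its right subtree. Every node that is a right child sends its right subtree and then its left subtree. Each node thus occupies an interval of slots. A perfect tree with leaves $0,\dots,7$ is sent as
\[
0,\ 1,\ 3,\ 2,\ 7,\ 6,\ 4,\ 5 .
\]
In a perfect tree the position of leaf $r$ is its Gray code $r\oplus\lfloor r/2\rfloor$, where $\oplus$ is the bitwise exclusive or.

The \emph{parts} of a leaf $Y$ are $Y$ itself and the siblings of the non-root nodes on the path from $Y$ to the root. They partition the keys. If $Y\subseteq U$, then the parts contained in $U$ partition $U$.

\begin{lemma}\label{lem:order}
Let $U$ be a left (respectively, right) child and let $Y$ be its first leaf in time. Then $Y$ is the leftmost (rightmost) leaf of $U$. Every part $W\ne Y$ of $Y$ inside $U$ is a right (left) child. It is sent directly after its sibling, and this sibling begins with $Y$.
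\end{lemma}

\begin{proof}
A left child begins with its own left child, so the path from $U$ to $Y$ always turns left. The parts in question are the right children of the nodes on this path. The other case is symmetric.
\end{proof}

A \emph{guide at $Y$ for $a$} truthfully declares each part of $Y$, with at most one exception, to be \emph{low} (all keys smaller than $a$) or \emph{high} (all keys at least $a$). The exception is called the \emph{open} part. If there is an open part, then the parts to its left must be low and those to its right must be high. Guides for $b$ are defined symmetrically.

We will use two kinds of trees. In both, the receiver can \emph{visit} a leaf $Y$ during the slots of $Y$. A visit receives all requested keys of $Y$ and yields guides at $Y$ for $a$ and $b$. For each end it also yields a \emph{preview}, which either fails or supplies a guide at the next leaf in time.

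Let $U$ be a non-root node whose transmission has not begun and whose keys are known to be at most $b$. The \emph{descent} in $U$ repeats the following step.
\begin{enumerate}
\item Let $Y$ be the first leaf of $U$. Visit $Y$, unless the preceding step obtained from a preview a guide at $Y$ that declares $Y$ low. In either case a guide at $Y$ for $a$ is now known. If the preview supplied one, use that one.
\item The high parts of $Y$ inside $U$ are full. Listen to them when they are sent.
\item If there is an open part $W\subseteq U$ with $W\ne Y$, then do the next step with $W$ in place of $U$. If $W$ is a left child, first visit the leaf sent directly before $W$ and consult its preview. (If this leaf is $Y$, it has already been visited.) If there is no such $W$, there are no further steps.
\end{enumerate}
When the keys of $U$ are known to be at least $a$, the descent uses guides for $b$, with left and right exchanged.

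\begin{lemma}\label{lem:descent}
The descent receives all requested keys of $U$ and makes at most two visits per step. Outside the visits it has no misses. If $f$ of the previews that it consults fail, then at most $2+f$ of the visited leaves are not full.
\end{lemma}

\begin{proof}
By symmetry we consider the descent for $a$. In each step, $Y$ is low or is visited. The other parts inside $U$ are sent after $Y$, and each is low, or is listened to, or is passed to the next step. So no requested key is lost.

The leaf visited in item 3 lies in the right sibling of $W$, by Lemma~\ref{lem:order}. It is to the right of the open part, so it is full. Now consider item 1 in a step that is neither the first nor the last. If $U$ is a right child, then $Y$ is to the right of $W$ and is full. If $U$ is a left child, then $Y$ is to the left of $W$ and is low. In this case it is visited only if the preview failed.
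\end{proof}

\section{The analysis of the receiver's process}\label{sec:analysis}

\begin{theorem}\label{thm:main}
For every $\varepsilon>0$ there is a constant $c(\varepsilon)$ with the following property. For all $w$ and $n=2^k\le 2^w$ there is a deterministic protocol for $n$ distinct $w$-bit keys, with headers of at most $\varepsilon w$ bits, whose extra energy on a reliable channel is at most $c(\varepsilon)$ for every set of keys, every interval and every starting slot.
\end{theorem}

The proof takes the rest of this section. We may assume $\varepsilon\le1/2$. Constants may depend on $\varepsilon$ unless we call them absolute. We may also assume that $w$ is large in terms of $\varepsilon$. Otherwise $n$ is bounded, and the receiver can listen to one whole cycle and use no headers.

Let $g$ and $G$ be the powers of two with
\[
w^{\varepsilon}/2<g\le w^{\varepsilon},\qquad w^3\le G<2w^3 .
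\]
We divide the sorted keys into \emph{groups} of $g$ keys and into \emph{blocks} of $G$ keys. Put $L=\lceil\log_{4/3}(8/\varepsilon)\rceil$. The header consists of $L+3$ fields of $\eta=\lfloor\varepsilon w/(L+3)\rfloor$ bits each, so $\rho=O(1)$. Two fields serve the groups, $L$ serve the blocks, and one serves the whole cycle.

A \emph{pass protocol} for $m$ keys consists of an order, headers and a receiver for a single transmission of these keys. Started in any of the $m$ slots, the receiver must wake up in all remaining requested slots.

\subsection{Groups and blocks}

\begin{lemma}\label{lem:group}
For $m\le g$ keys there is a pass protocol that uses two fields and has at most $6+2\rho$ misses.
\end{lemma}

\begin{proof}
Take the compact binary trie of the keys, with one key in each leaf. The \emph{depth} of a node is the length of the longest common prefix of its keys; a leaf has depth $w$. Send the trie in outer-first order.

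The first field of every frame holds the \emph{shape}, that is, the $m-1$ values of $\lcp$ for adjacent keys in sorted order. This takes at most $\sqrt w\lceil\log w\rceil\le\eta$ bits. The shape determines the tree, the depths and the order of transmission. If the frame has key $x$ and the next frame has key $x^+$, then the second field holds the $\eta$ bits of $x^+$ that follow its first $\lcp(x,x^+)$ bits, or as many as there are.

\emph{Visits.} A visit is one wake-up. Let $x$ be the key received and let $\ell=\lcp(a,x)$. The part $\{x\}$ is compared with $a$ directly. Consider another part, whose parent has depth $\ell'$. If $\ell'<\ell$, then its keys lie on the same side of $a$ as of $x$. If $\ell'>\ell$, then they lie on the same side of $a$ as $x$ does. At most one part has $\ell'=\ell$, and we declare it open. It consists of exactly the keys that share their first $\ell+1$ bits with $a$. Hence the parts to its left are low and those to its right are high, and we have a guide. Apart from the shape, we used only $\ell$ and the result of comparing $a$ with $x$. The same holds for $b$.

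\emph{Previews.} Suppose that the descent for $a$ consults a preview before a node $W$ whose parent has depth $\ell$. Let $x^+$ be the first key of $W$. The preceding key lies in the sibling of $W$, so the receiver learns the first $\min\{\ell+\eta,w\}$ bits of $x^+$. This gives the guide at $x^+$, unless $\ell+\eta<w$ and $\lcp(a,x^+)\ge\ell+\eta$. In that case the preview fails, and the parents of all later open parts have depth at least $\ell+\eta$. So at most $w/\eta\le\rho$ previews fail. By Lemma~\ref{lem:descent}, a descent has at most $2+\rho$ misses.

\emph{The receiver.} It wakes up in its first slot and reads the shape. Let $u$ be the longest common prefix of $a$ and $b$. Every requested key begins with $u$. The receiver walks down the trie. At a node of depth $j<|u|$ it follows bit $j+1$ of $u$, and it stops at the first node $V$ of depth at least $|u|$. If some key begins with $u$, then the walk follows the path to that key, and $V$ is exactly the set of keys that begin with $u$.

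The receiver sleeps until the next slot of $V$; if there is none, it has finished. Let $x$ be the key in that slot. If $x$ does not begin with $u$, then no key does, and again it has finished. Otherwise it forms the guides at $x$. If a part is open for $a$, then $|u|\le\lcp(a,x)<w$, so its keys begin with $u0$ and are smaller than $b$. Likewise, the keys of a part open for $b$ begin with $u1$ and are greater than $a$. Every other part is known to be full or to have no requested key. Each part other than $\{x\}$ is sent entirely before or entirely after $x$. The receiver listens to the later full parts and runs descents in the at most two later open parts. It has at most $2+2(2+\rho)$ misses.
\end{proof}

\begin{lemma}\label{lem:block}
For every power of two $m\le G$ there is a pass protocol for $m$ keys that uses $L+2$ fields and has $O(1)$ misses. If $m\ge g$, then it sends the groups in increasing order.
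\end{lemma}

\begin{proof}
For $m\le g$ this is Lemma~\ref{lem:group}. Suppose that we have a protocol with $E$ misses for $m\ge g$ keys, and let $m'\le\sqrt m$ be a power of two. Divide $mm'$ keys into $m'$ runs of $m$ consecutive keys. Send the runs in increasing order, each by the given protocol. In one new field, every run also carries a rank table for the smallest and largest keys of all $m'$ runs. By (\ref{eq:table}) this takes $O(m')\le m$ fields.

The receiver applies the given protocol to the rest of its current run and to the next run. During the next run it also locates $a$ and $b$ in the table. At most two later runs are cut, and it applies the given protocol to them. For each of the others it knows whether the run is full or has no requested key. This gives at most $4E+O(1)$ misses.

One such step can multiply $\log m$ by at least $4/3$, since $\lfloor j/2\rfloor\ge j/3$ for $j\ge2$. As $\log G/\log g\le8/\varepsilon$, at most $L$ steps are needed.
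\end{proof}

If $n\le G$, then the receiver applies Lemma~\ref{lem:block} to the rest of the current cycle and to the next cycle. After that it knows the requested slots, and Theorem~\ref{thm:main} follows. From now on let $n>G$. We make the blocks the leaves of a perfect binary tree, the \emph{block tree}. A node of \emph{height} $h$ consists of $2^h$ blocks, and $h\le w$.

\subsection{Locators}

Let $V$ be a node of the block tree that is cut by both ends. The nodes of its subtree that are cut by both ends form a path starting at $V$. A \emph{$d$-locator} for $V$ is a table that returns the lowest node of height at least $d$ on this path, provided that $[a,b]$ contains a key. If $[a,b]$ contains no key, it may return any node of height at least $d$ in the subtree of $V$. The bound on the number of probes must hold in both cases.

\begin{lemma}\label{lem:locator}
Let $V$ have height $h$, let $0\le d\le h$, and put $\gamma=\max\{d,1\}$ and $\lambda=\lceil w/\gamma\rceil$. With absolute constants, $V$ has
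\begin{enumerate}[a)]
\item a $d$-locator with $O(2^hw)$ words and $O(\lambda)$ probes, and
\item a $d$-locator with $O(2^hw+2^hG\lambda^{2/3}/w)$ words and $O(1)$ probes.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $F$ consist of the smallest and largest keys of the nodes of height $d$ in the subtree of $V$. Then $|F|=2^{h-d+1}$, and $F$ also contains the extreme keys of the higher nodes of this subtree. Let $u$ be the longest common prefix of $a$ and $b$. Let $y$ be the $w$-bit string $u10\dots0$ if $|u|<w$, and let $y=u$ otherwise. Then $y\in[a,b]$. Put $r=|\{x\in F: x<y\}|$.

\emph{From $r$ to the answer.} Every node $Z$ cut by both ends satisfies $\min Z<y\le\max Z$. At most $h+1$ nodes of height at least $d$ in the subtree satisfy this condition, and they are determined by $r$. For each value of $r$ we store a rank table for their extreme keys. Locating $a$ and $b$ in it gives the answer. These tables take $O(|F|w)$ words.

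\emph{From a prefix to $r$.} Let $T$ be the set of those prefixes of elements of $F$ whose length is a multiple of $\gamma$, including the empty prefix. For a string $v$, let $e(v)$ be the length of its longest prefix in $T$. Let $v_1$ consist of the first $e(u)$ bits of $u$, and let $v_2$ consist of the next $\min\{\gamma,|u|-e(u)\}$ bits.

The pair $(v_1,v_2)$ determines $r$. Indeed, if $|v_2|<\gamma$, then $u=v_1v_2$, which determines $y$. If $|v_2|=\gamma$, then no element of $F$ begins with $v_1v_2$, so all $w$-bit strings that begin with $v_1v_2$ have the same rank in $F$. We store $T$ in a dictionary. Each entry $v_1$ points to an array of fewer than $2^{\gamma+1}$ values of $r$, indexed by $v_2$. This takes $O(|F|w2^\gamma)=O(2^hw)$ words.

It remains to find $e(u)$. Testing all possible lengths in the dictionary takes $O(\lambda)$ probes, which proves a).

\emph{Finding $e(u)$ with $O(1)$ probes.} Let $\mu=\lceil\sqrt\lambda\,\rceil$. Let $u_1$ and $u_2$ be the longest prefixes of $u$ whose lengths are multiples of $\gamma$ and of $\mu\gamma$, respectively. If $u_1\in T$, then $e(u)=|u_1|$. Otherwise put $u^*=u_2$ if $u_2\notin T$, and $u^*=u_1$ if $u_2\in T$.

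Now $u^*\notin T$ and $|u^*|$ is a multiple of $\gamma$, so $e$ takes the same value on all extensions of $u^*$. If $\kappa$ is a requested key, then $\kappa\in V$ and $\kappa$ extends $u$. Hence $e(u^*)=e(u)=e(\kappa)$. Moreover, $u^*$ is a prefix of $\kappa$ whose length is
\[
\text{a multiple of }\mu\gamma,\qquad\text{or}\qquad e(\kappa)+i\gamma\ \text{ with }1\le i<\mu .
\]
The second case applies when $u_2\in T$, because then $|u_2|\le e(\kappa)<|u_1|<|u_2|+\mu\gamma$.

Each of the $2^hG$ keys of $V$ has $O(\sqrt\lambda)$ prefixes of such lengths. For every such prefix $v$ we store $e(v)/\gamma\in\{0,\dots,\lambda\}$ in an array indexed by a minimal perfect hash function. This takes
\[
O\bigl(2^hG\sqrt\lambda\log(2\lambda)+w\bigr)=O\bigl(2^hG\lambda^{2/3}+w\bigr)
\]
bits, and the entry for $u^*$ gives $e(u)$.

If no key is requested, this entry may be meaningless. The algorithm then returns $V$ whenever it meets an invalid address or value, or would exceed its bound on the probes. This proves b).
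\end{proof}

\subsection{The broadcast cycle}

The block tree is sent in outer-first order, and each block is sent as in Lemma~\ref{lem:block}. Let $\delta>0$ be a small constant, chosen below. The last header field carries three kinds of tables. Positions in the cycle are understood cyclically.
\begin{itemize}
\item \emph{Guide tables.} Each block $Y$ carries a rank table for the extreme keys of the parts of $Y$, and the corresponding table for the next block in time.
\item \emph{Coarse locators.} For $h\ge2$, let $d(h)$ be the power of two with $h/4<d(h)\le h/2$. Each node $V$ of height $h\ge2$ has a $d(h)$-locator. It is sent in the second quarter of the $2^h$ blocks that directly precede $V$. We use Lemma~\ref{lem:locator}a) if $h\ge\delta w$, and Lemma~\ref{lem:locator}b) otherwise.
\item \emph{Fine locators.} Each node $Z$ whose height $d$ is a power of two has the $0$-locator of Lemma~\ref{lem:locator}b). It is sent in the $2^d$ blocks that directly precede $Z$.
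\end{itemize}

\begin{lemma}\label{lem:fit}
For a suitable $\delta=\delta(\varepsilon)$, these tables fit in one field per frame, at positions that do not depend on the keys. Each can be queried with $O(1)$ wake-ups.
\end{lemma}

\begin{proof}
Constants in the estimates below are absolute. Locators of the same kind for nodes of the same height are sent in disjoint sets of blocks. It therefore suffices to reserve, in every block, one fixed set of slots for the guide tables and one for each kind of locator and each height. We compute from (\ref{eq:table}) the fraction of the slots that each needs.

The guide tables have $O(w)$ words and need the fraction $O(\rho w/G)$. The fine locators of one height have $\lambda=w$ and need $O(\rho w/G+\rho w^{-1/3})$. There are at most $1+\log w$ such heights.

The coarse locators of height $h$ have $\lambda\le8w/h$. If $h\ge\delta w$, then they make $O(1/\delta)$ probes and need $O(\rho w/(\delta G))$. If $h<\delta w$, then they need $O\bigl(\rho w/G+\rho(w/h)^{2/3}/w\bigr)$. Furthermore,
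\[
\sum_{1\le h<\delta w}\frac{(w/h)^{2/3}}{w}\le3\delta^{1/3}.
\]
Rounding the numbers of slots up adds $O(w/G)$. Since $G\ge w^3$, the total fraction is
\[
O\Bigl(\rho\,\delta^{1/3}+\frac{\rho}{\delta w}+\frac{\rho\log w}{w^{1/3}}\Bigr).
\]
As $\rho$ is bounded in terms of $\varepsilon$, we can choose $\delta$ so that the first term contributes at most $1/2$. For large $w$ the total is then less than~$1$. All numbers of probes are bounded in terms of $\varepsilon$, and so are the numbers of wake-ups.
\end{proof}

\subsection{The receiver}

To \emph{visit} a block, the receiver runs the pass protocol of Lemma~\ref{lem:block} on the whole block and locates $a$ and $b$ in both guide tables. It thus learns which parts are cut by which end. The part cut by an end, if any, is the open part for that end. Previews never fail. A visit has $O(1)$ misses, and none if the block is full. By Lemma~\ref{lem:descent}, a descent in the block tree has $O(1)$ misses.

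For a block $Y$ contained in a node $U$, the operation $\mathrm{Split}(U,Y)$ visits $Y$ and examines the other parts of $Y$ inside $U$.
\begin{itemize}
\item If one of them is cut by both ends, the operation \emph{returns} it. This part contains all requested keys.
\item Otherwise the operation \emph{completes} the search. At the next transmission of each of these parts, the receiver listens to the part if it is full, runs a descent in it if it is cut by one end, and sleeps in the remaining case. There are at most two descents.
\end{itemize}

The receiver proceeds as follows, and takes no further step once the search is completed.
\begin{enumerate}
\item Run the pass protocol on the rest of the block that contains slot $s$. Let $Y_0$ be the next block.
\item Perform $\mathrm{Split}(\text{root},Y_0)$. Suppose that it returns $U$.
\item Sleep until the next transmission of $U$. Let $Y_1$ be its first block, and perform $\mathrm{Split}(U,Y_1)$. Suppose that it returns $V$, of height $h$.
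\item If $h\le1$, then visit the at most two blocks of $V$. This completes the search.
\item Query the coarse locator of $V$, and call the result $Z$. If $Z$ has height $d(h)$, then query its fine locator and replace $Z$ by the result.
\item Perform $\mathrm{Split}(Z,Y_2)$, where $Y_2$ is the first block of $Z$. If it returns a part, then no key is requested; stop.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first check that everything is sent in the order in which the receiver needs it. Each part of $Y_0$ other than $Y_0$ is sent as one interval within the $n-G$ slots after $Y_0$. So steps 2 and 3 can be carried out. By Lemma~\ref{lem:order}, the $2^h$ blocks directly before $V$ form the sibling of $V$, and the first of them is $Y_1$. For $h\ge2$, the coarse locator of $V$ therefore starts after $Y_1$ and ends $2^{h-1}$ blocks before $V$. The fine locator in step 5 belongs to a node inside $V$ and starts $2^{d(h)}\le2^{h-1}$ blocks before that node. Hence it comes after the coarse locator, and it ends before $Y_2$.

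Next we check that no requested slot is skipped. Suppose that some key is requested, since otherwise there is nothing to check. The nodes $U$ and $V$ contain all requested keys, so it is safe to sleep outside them. In step 5, the coarse locator returns the lowest node of height at least $d(h)$ that is cut by both ends. If its height exceeds $d(h)$, then neither of its children is cut by both ends. If its height equals $d(h)$, then the fine locator continues down the path. In both cases the final $Z$ is the lowest node cut by both ends. Thus $Z$ contains all requested keys, and step 6 completes the search.

Consequently the receiver wakes up in every requested slot from $s$ until the end of the $n$ slots that start with $Y_0$. It then knows the requested slots modulo $n$, and from that time on it wakes up only in them.

Finally, whether or not a key is requested, all misses come from step 1, from at most three visits made by $\mathrm{Split}$, from at most two visits in step 4, from at most two locator queries, and from at most two descents. Each of these has $O(1)$ misses. The header has $(L+3)\eta\le\varepsilon w$ bits.
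\end{proof}

\section{Unreliable network}\label{sec:lossy}

We now use the loss model of \cite{Kik12}. Each slot is \emph{good} with probability $p>0$, independently of all other slots. A wake-up delivers the frame if the slot is good, and delivers nothing otherwise. The receiver must still wake up in every requested slot, whatever has been lost before. Hence it receives every requested frame that a receiver with its radio always on would receive.

\begin{theorem}\label{thm:lossy}
Fix $\varepsilon>0$. For all $w$, $n=2^k\le2^w$ and $0<p_0\le1$ there is a deterministic protocol with headers of $O(w^{1+\varepsilon}+(w\log w)/p_0)$ bits whose expected extra energy is $O(1/p)$ for every $p\ge p_0$, every set of keys, every interval and every starting slot. The constants depend only on $\varepsilon$.
\end{theorem}

\begin{proof}
Start with the protocol of Theorem~\ref{thm:main}, and call its receiver \emph{ideal}. Let $R$ be the least power of two that is at least $\max\{g,(C\log w)/p_0\}$, for a sufficiently large constant $C$. If $n\le R$, or if $w$ is bounded, then we put the whole cycle in every header and the receiver listens until its first success. Assume that neither is the case.

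Divide the cycle into \emph{segments} of $R$ slots, starting at slot $0$. The new header of a frame consists of all $R$ old frames of its segment. It has $O(Rw)$ bits, as required. We use two properties of the construction.
\begin{itemize}
\item Each segment holds consecutive keys. For $R\le G$ this is because the groups of a block are sent in increasing order. For $R>G$ the segment is a node of the block tree. Hence at most two segments of the cycle contain both a requested and an unrequested key.
\item The ideal receiver uses the contents of frames only in step 1, in its $O(w)$ visits, and in its locator queries. Call these wake-ups \emph{essential}. There are $O(wG)=O(w^4)$ of them, all within $3n$ slots of the start. Its other wake-ups are known in advance to be hits.
\end{itemize}

The real receiver works in \emph{trials}. A trial begins by listening until the first success. This reveals the current segment, and the receiver starts simulating an ideal receiver from the next slot. At the beginning of each later segment it knows all earlier essential frames. So it knows whether the ideal receiver has an essential wake-up in this segment. If not, it wakes up exactly when the ideal receiver does. If so, it listens from the beginning of the segment until a success. Whenever a segment has been revealed, the receiver wakes up only in its remaining requested slots and advances the simulation to its end. If all $R$ frames of a needed segment are lost, the trial fails and a new one begins in the next slot. No requested slot is skipped.

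Condition on the past and on the slot in which the simulation starts. The ideal execution is then fixed. The trial fails with probability at most $O(w^4)e^{-pR}\le1/2$. Consider a segment that is not full and contains an essential wake-up. It either contains a miss of the ideal receiver or contains both a requested and an unrequested key. By Theorem~\ref{thm:main} and the two properties above, there are $O(1)$ such segments in the ideal execution. Each costs at most $1/p$ misses in expectation, and so does the beginning of the trial. Thus a trial has $O(1/p)$ expected misses, given the past. The expected number of trials is at most two.
\end{proof}

The next theorem allows the broadcaster and the receiver to know $p$, to share random bits, and to compute without limits.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $n=2^k\ge2$, $w\ge2k+1$ and $0<p\le1$, and consider a correct protocol whose frames, including the key, have $B$ bits. For some set of keys and some interval, the receiver started at slot $0$ has expected extra energy at least
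\[
\frac cp\Bigl(1+\frac{\log\min\{1/p,\,n\}}{\log B}\Bigr).
\]
If the protocol sends the sorted keys in bit-reversal order, then the bound holds with $n$ in place of $\min\{1/p,n\}$.
\end{theorem}

\begin{proof}
The decision to wake up in a slot is independent of whether that slot is good. So the expected number of wake-ups is $1/p$ times the expected number of successful receptions. We bound the latter for an interval that contains no key, where every wake-up is a miss.

For $0\le i\le n$ let $I_i$ be the set of integers in $[in,(i+1)n-1]$. They are all smaller than $2n^2\le2^w$. If the set of keys is $I_0$, then the receiver for $I_0$ must wake up in every slot. Until its first success it behaves in the same way when the set of keys is $I_n$. This gives the lower bound $1/p$.

Let $P$ and $K$ be the powers of two with $1/p\le P<2/p$ and $10^6B^2\le K<2\cdot10^6B^2$. Let $J$ be the largest integer with $K^J\le\min\{P,\sqrt n\}$. For the bit-reversal order, let $J$ instead be the largest integer with $K^J\le\sqrt n$. We show that $J/2$ successful receptions are needed in expectation. Since $\log K=O(\log B)$, this and the bound $1/p$ imply the theorem. We may assume $J\ge1$. Then $\sqrt n\ge10^6$. Note also that $J\le k\le B$.

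\emph{Random keys.} Put $m_0=0$, and $m_j=K^j$ for $j\ge1$. Let $X_0,\dots,X_{n-1}$ be independent, with
\[
\Pr[X_i=j]=\frac1{100Jm_j}\quad(1\le j\le J),
\]
and $X_i=0$ with the remaining probability, which is at least $0.99$. Let $N=\sum_im_{X_i}$. If $N\le n$, the keys are the first $m_{X_i}$ elements of each $I_i$, $i<n$, and the first $n-N$ elements of $I_n$. If $N>n$, the set of keys is $I_n$. In both cases, $X_i=0$ implies that $I_i$ contains no key. We have $E[N\mid X_i=j]\le n/100+m_j\le n/50$. By Markov's inequality, $\Pr[N>n\mid X_i=j]\le1/50$.

\emph{Windows.} For $1\le j\le J+1$ let $T_j=4Pn/m_j$. These are integers, because $m_{J+1}\le n$. For $1\le j\le J$, window $j$ consists of the slots $t$ with $T_{j+1}\le t<T_j$. The windows are disjoint. Let $A_{i,j}$ be the event that the receiver for $I_i$ has a successful reception in window $j$.

Suppose that $X_i=j$ and $N\le n$. We claim that the last $2Pn/m_j$ slots of window $j$ include at least $P$ requested slots. In the general case $m_j\le P$, so these slots form $2P/m_j$ whole cycles, each with $m_j$ requested slots. In the bit-reversal case, the $m_j$ consecutive ranks of the requested keys include an aligned run of $m_j/2$ ranks. The slots of this run form a residue class modulo $2n/m_j$. This proves the claim.

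The receiver wakes up in all requested slots, and their positions are independent of the losses. Therefore
\begin{equation}\label{eq:present}
\Pr[A_{i,j}\mid X_i=j]\ge\tfrac{49}{50}\bigl(1-(1-p)^P\bigr)\ge\tfrac{49}{50}\bigl(1-e^{-1}\bigr)>0.6 .
\end{equation}

\emph{What is known before a window.} Fix $j$. Let $\Lambda$ consist of the set of all good slots and of all random bits of the protocol. Let $M$ be the list of the frames in the good slots before $T_{j+1}$. The pair $(\Lambda,M)$ determines the actions of every receiver up to its first success in window $j$. So it determines each event $A_{i,j}$.

The variables $X_i$ are independent of each other and of $\Lambda$. For the mutual information $I$ and the entropy $H$, this gives
\[
\sum_{i<n}I(X_i;\Lambda,M)\le I(X_0,\dots,X_{n-1};\Lambda,M)\le H(M\mid\Lambda)\le BpT_{j+1}\le\frac{8Bn}{Km_j}.
\]
Let $Q$ be the distribution of $(\Lambda,M)$, and let $Q_{i,x}$ be its distribution given $X_i=x$. With $D$ denoting relative entropy, $I(X_i;\Lambda,M)=\sum_x\Pr[X_i=x]\,D(Q_{i,x}\|Q)$. For $x\in\{0,j\}$ we have $\Pr[X_i=x]\ge1/(100Jm_j)$, and hence
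\[
\frac1n\sum_{i<n}D(Q_{i,x}\|Q)\le\frac{800JB}{K}\le8\cdot10^{-4}.
\]
By Pinsker's inequality and the concavity of the square root, the total variation distance between $Q_{i,x}$ and $Q$ is at most $0.02$ on average over $i$. We apply this for $x=j$ and for $x=0$. Together with (\ref{eq:present}) it gives
\[
\frac1n\sum_{i<n}\Pr[A_{i,j}\mid X_i=0]\ge0.6-0.04>\frac12 .
\]

Now sum over $j$. For some $i$, the receiver for $I_i$ has at least $J/2$ expected successful receptions, given $X_i=0$. Hence the same holds for some fixed set of keys that is disjoint from $I_i$.
\end{proof}

\begin{corollary}\label{cor:orders}
\leavevmode
\begin{enumerate}[a)]
\item For $w\ge2k+1$, expected extra energy $O(1/p)$ requires $B\ge\min\{1/p,n\}^{\Omega(1)}$.
\item Let $w=3k$, $B=O(w)$ and $p=1$. A deterministic protocol has worst-case extra energy $\Omega(\log n/\log\log n)$ if it uses the bit-reversal order, and $\Omega(\log\log n)$ if it uses the sorted order.
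\end{enumerate}
\end{corollary}

\begin{proof}
Only the claim about sorted order does not follow directly from Theorem~\ref{thm:lower}. Suppose that the extra energy is at most $E$. Start the receiver for $[a,2^w-1]$ at the slot of the smallest key, and simulate it until its first hit or the end of the cycle. The first hit is the successor of $a$, and the simulation reads at most $E+1$ frames. So the cycle is a table of $O(n)$ words that answers successor queries with $O(E+1)$ probes. P\u{a}tra\c{s}cu and Thorup \cite{PT06} proved that, for keys and words of $\alpha\log n$ bits with a constant $\alpha>1$, deterministic predecessor search in $n\log^{O(1)}n$ words needs $\Omega(\log\log n)$ probes. Successor search is the same problem with all bits complemented.
\end{proof}

\section{Implementation issues}

\subsection{The receiver's state}

The receiver of Theorem~\ref{thm:main} runs a constant number of descents and pass protocols at a time. Each needs a constant number of nodes, keys and shapes. The blocks known to be full can be kept as one interval of ranks. The same is true of the full groups in each of the at most two partly requested blocks. Each of the at most two partly requested groups needs a mask of $g$ bits. So the state kept between wake-ups has $O(w)$ bits.

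An interval of blocks is a union of $O(w)$ nodes of the block tree, and each node occupies an interval of slots given by the Gray code. Hence the next wake-up time can be computed in time polynomial in $w$.

\subsection{Slot numbers and repeated keys}

The receiver always wakes up in its first slot. If it does not know the slot number, then $k$ more header bits supply it, as in RBO.

Repeated keys can be made distinct by appending their $k$-bit ranks. The interval becomes $[a2^k,(b+1)2^k-1]$, and Theorems~\ref{thm:main} and~\ref{thm:lossy} hold with $w+k$ in place of $w$. The appended bits need not be sent, because the slot number and the shape determine the rank.

\subsection{Limitations}

We have not optimized $c(\varepsilon)$, and we do not claim an improvement over RBO for cycles of practical length.

Two questions about the unreliable network remain open. We do not know whether headers of $O(w)$ bits give constant expected extra energy for a fixed $p<1$; Theorem~\ref{thm:lossy} uses $O(w^{1+\varepsilon})$ bits. We also have no upper bound that matches Theorem~\ref{thm:lower} when the frames are much shorter than $\min\{1/p,n\}$ bits.

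\end{document}
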